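\documentclass[aos]{imsart}
\RequirePackage{amsthm,amsmath,amsfonts,amssymb,mathrsfs,booktabs}
\RequirePackage[numbers]{natbib}
\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\endlocaldefs

\begin{document}
\begin{frontmatter}
\title{A sharp lower bound on closed forms for the joint density of top k eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Closed forms for eigenvector densities}

\begin{abstract}
Shimizu and Wang recently expressed the joint density of the top $k$ eigenvectors of a real Wishart matrix $W_p(n,\varSigma)$ as an infinite series. We determine how far this series can be summed for general $\varSigma$. Define the order of a function as the least $d$ for which it has a finite formula built from algebraic operations, indefinite integrals and solutions of linear differential systems of size at most $d$. We compute the order of the density for all integers $1\le k<p\le n$. Apart from small values of $m=p-k$, it is a central or next-to-central binomial coefficient, and it grows like $2^m/\sqrt m$. In particular, no finite formula in Gauss hypergeometric functions exists when $p-k\ge5$. The density is elementary if and only if $p\le3$, or $n-p$ is odd and $p-k\le2$. A lower bound of the same growth holds for the density of the principal subspace.
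\end{abstract}
\end{frontmatter}

\section{Introduction}

Principal component analysis summarizes a sample by the leading eigenvectors of its covariance matrix, and exact inference on these directions starts from their joint density. For Gaussian data, this density was found by Anderson \cite{And} for a scalar covariance, by Sugiyama \cite{Sug65,Sug66} for two variables or one eigenvector, and by Shimizu and Wang \cite{SW} in general. The general formula is an infinite series of zonal polynomials. For two eigenvectors its terms are Gauss hypergeometric functions, and at one sample size they are elementary. It is natural to ask whether the series itself can be summed, and which special functions the sum requires.

\subsection{Statistical setting and previous work}

Let $S\sim W_p(n,\varSigma)$ with $\varSigma$ positive definite. Throughout, $1\le k<p\le n$ are integers, and
\[
m=p-k,\qquad v=(n-p-1)/2 .
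\]
The case $k=p$ is equivalent to $k=p-1$. For an orthonormal frame $U=(h_1,\dots,h_k)$ with orthonormal complement $U_\perp$, put $q_i=h_i'\varSigma^{-1}h_i$. Let $a_1,\dots,a_m$ be the eigenvalues of $U_\perp'\varSigma^{-1}U_\perp$, and let $A=\diag(a_i)$. With $\varDelta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$, define
\begin{align}
\varPhi(w)&=\int_{\lambda_1>\dots>\lambda_p>0}\varDelta(\lambda)\prod_{i=1}^p\lambda_i^ve^{-w_i\lambda_i}\,d\lambda,\notag\\
F(q,a)=F_{k,m,v}(q,a)&=\int_{O(m)}\varPhi\bigl(q,\diag(H'AH)\bigr)[dH].\label{eq:F}
\end{align}
Here $\diag$ of a matrix is its vector of diagonal entries, and brackets denote invariant probability measures. By the spectral decomposition of the Wishart law, the top $k$ eigenvectors of $S$ have density $c|\varSigma|^{-n/2}F(q,a)$ with respect to the uniform law on frames modulo signs. The letter $c$ denotes a nonzero constant that may change from line to line.

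The series of \cite{Sug66,SW} are expansions of $F$. Integrating out the last $m$ eigenvalues and eigenvectors produces a ${}_1F_1$ of $m\times m$ matrix argument and its derivatives. This function satisfies Muirhead's equations \cite{Mui}, which form a system of rank $2^m$ \cite{HNTT} with known singular locus \cite{GLS}. A large rank does not rule out a simple formula, because the system may be built from small ones. We know of no earlier lower bound on closed forms for $F$. In a different problem, Wang and Lim \cite{WL} recently used differential Galois theory to exclude Liouvillian formulas for Stiefel geodesics.

\subsection{The summation problem and our contribution}

We say that a function has \emph{order at most $d$} if it can be obtained from rational functions in finitely many steps, each of which is algebraic, takes an indefinite integral, or solves a linear differential system of size at most $d$. This scale goes back to Singer \cite{Sin}; see also \cite{Ngu}. Order one means Liouvillian, and it includes all elementary functions. Any finite expression in Gauss, Kummer or Bessel functions has order at most two. Allowing ${}_dF_{d-1}$, or Lauricella's $F_D$ in $d-1$ variables, gives order at most $d$.

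Put
\[
g=\lfloor (m-1)/2\rfloor\ \text{ if $n-p$ is odd},\qquad g=\lfloor m/2\rfloor\ \text{ if $n-p$ is even}.
\]
Call $(n,p,k)$ \emph{exceptional} if $n-p$ is odd and $m\equiv1\pmod 4$, or if $n-p$ is even, $k=1$ and $m\equiv2\pmod4$. We will show in Theorem~\ref{thm:main} that the order of $F$ is exactly
\begin{equation}\label{eq:D}
D=\begin{cases}
1,& g=0\text{ or }(p,k)=(3,1),\\
2g,& g\in\{1,2\}\text{ and }(p,k)\ne(3,1),\\[2pt]
\binom{2g}{g-1},& g\ge3\text{ and }(n,p,k)\text{ exceptional},\\[2pt]
\binom{2g}{g},& g\ge3\text{ and }(n,p,k)\text{ not exceptional}.
\end{cases}
\end{equation}
Thus $D$ lies between two constant multiples of $2^m/\sqrt m$. Table~\ref{tab} lists the first values. The order is the same when $\varSigma$ is any fixed matrix with distinct eigenvalues and only the frame varies. The result concerns exact finite formulas, and it makes no claim about the cost of numerical approximation.

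\begin{table}[ht]
\centering
\caption{The order of the joint density.}\label{tab}
\begin{tabular}{lcccccccccc}
\toprule
$p-k$&1&2&3&4&5&6&7&8&9&10\\
\midrule
$n-p$ odd&1&1&2&2&4&4&20&20&56&70\\
$n-p$ even, $k=1$&1&1&2&4&4&15&20&70&70&210\\
$n-p$ even, $k\ge2$&1&2&2&4&4&20&20&70&70&252\\
\bottomrule
\end{tabular}
\end{table}

The proof has three stages. First, we compute the monodromy of certain Laplace transforms of Wronskians and find full orthogonal or symplectic groups of binomial dimension. Second, we recover these transforms as leading terms of $F$ at complex singular points, which gives the lower bound. Third, we show that the differential system of $F$ is assembled from such transforms and from smaller systems, which gives the upper bound.

\subsection{Comparison with the series of Shimizu and Wang}

For $k=2$, Shimizu and Wang \cite[Section 7]{SW} evaluate each term of their series by ${}_2F_1$. By \eqref{eq:D}, the sum has no finite expression in ${}_2F_1$ when $p\ge7$, or when $p=6$ and $n$ is even. For $k=2$ and $n=p+1$ all their terms are elementary, but the sum is elementary only for $p\le4$.

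In low dimensions the series can be improved. It has an algebraic sum whenever $n-p$ is odd and $p-k\le2$, and Sugiyama's density for $(p,k)=(3,1)$ is algebraic for every integer $n\ge3$. The subspace density behind the test of \cite[Section 8]{SW}, where $(p,k)=(4,2)$, is a finite sum of Legendre polynomials with algebraic coefficients and arguments for odd $n$. It is not Liouvillian for even $n\ge6$.

Sections~\ref{sec:order} and~\ref{sec:contour} collect facts on monodromy and contour integrals. Section~\ref{sec:mono} contains the monodromy computation, and Section~\ref{sec:main} proves \eqref{eq:D}. Section~\ref{sec:explicit} classifies the algebraic and elementary cases, and Section~\ref{sec:grass} treats the principal subspace.

\section{Orders, Monodromy, and Limits}\label{sec:order}

We use Picard--Vessiot theory for integrable systems as in \cite[Chapter 1 and Appendix D]{PS}. Functions are meromorphic germs, and the base point may be moved.

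\subsection{Towers and monodromy groups}

Let $K$ be a field of rational functions over $\mathbb C$. We write $\ord f\le d$ if $f$ lies in the last field of a tower $K=K_0\subset\dots\subset K_l$ in which each step adjoins one of the following: an algebraic element, an element whose first partial derivatives lie in $K_i$, or the entries of an invertible matrix $Y$ of size at most $d$ such that all the matrices $(\partial Y)Y^{-1}$ are over $K_i$. The order $\ord f$ is the least such $d\ge1$.

Let $V$ be a finite-dimensional representation of a group, and let $G$ be the Zariski closure of its image. For each simple subalgebra of $\operatorname{Lie}G$, take the least dimension of a faithful representation. Let $\mu(V)$ be the largest of these numbers, or $1$ if there is no simple subalgebra.

Simple subalgebras lift through surjections, by Levi's theorem. Hence $\mu(V)$ is the maximum of $\mu$ over the composition factors of $V$, and it does not increase on passing to a subgroup or an exterior power. It is unchanged on passing to a subgroup of finite index or twisting by a character. It equals $d$ for $Sp_d$, equals $d$ for $SO_d$ with $d\ge7$, and equals $4$ for $SO_6$.

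A germ $f$ is of \emph{Nilsson class} if it continues along all paths off an algebraic hypersurface, its branches span a finite-dimensional space $V(f)$, and they have moderate growth. We write $\mu(f)=\mu(V(f))$ for the monodromy representation. For a finite-dimensional differential module over $K$, the number $\mu$ refers to the monodromy of its solutions. The next lemma is a form of the criterion in \cite{Sin,Ngu}.

\begin{lemma}\label{lem:galois}
If $f$ is of Nilsson class, then $\ord f=\mu(f)$.
\end{lemma}

\begin{proof}
The space $V(f)$ is the solution space of a regular singular system. Let $E/K$ be its Picard--Vessiot extension. By Schlesinger's density theorem, the Galois group $G$ is the Zariski closure of the monodromy group.

Take a tower of order $d$ containing $f$, with its algebraic steps enlarged to be normal. The groups $G_i=\operatorname{Gal}(EK_i/K_i)$ form a subnormal chain in $G$. Each $G_i/G_{i+1}$ is a quotient of a finite group, an additive group or a subgroup of $GL_d$. Suppose that a simple algebra $\mathfrak s\subset\operatorname{Lie}G$ has no faithful representation of dimension at most $d$. By induction it lies in every $\operatorname{Lie}G_i$, so it annihilates $f$. The same holds for its conjugates. Thus $\mathfrak s$ annihilates $V(f)$, which is impossible. Hence $\mu(f)\le d$.

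Conversely, by the torsor theorem, after a finite extension $K'$ and a change of basis the system reads $\partial Z=\varOmega_\partial Z$ with $\varOmega_\partial\in\operatorname{Lie}G\otimes K'$. For each simple quotient of $\operatorname{Lie}G$, apply a faithful representation of least dimension to $\varOmega_\partial$, and adjoin a fundamental matrix of the resulting system. These steps have size at most $\mu(f)$, and they also solve the adjoint system on each simple quotient. The remaining Galois group therefore has solvable identity component, and Liouvillian steps complete the tower.
\end{proof}

\subsection{Operations that do not increase the order}

Applying a differential operator with rational coefficients replaces $V(f)$ by a quotient, so it does not increase $\mu$. A dominant algebraic change of variables preserves $\mu$, since it changes the fundamental group acting only up to finite index. We also need limits.

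\begin{lemma}\label{lem:limit}
Let $f(y,\varepsilon)$ be of Nilsson class. Suppose that one branch satisfies $\varepsilon^\nu f(y,\varepsilon)\to f_0(y)$ as $\varepsilon\downarrow0$, for all $y$ in a complex translate of an open real box. Then the branches of $f_0$ span a finite-dimensional space, and $\mu(f_0)\le\mu(f)$.
\end{lemma}

\begin{proof}
The singular hypersurface lies in a set $\varepsilon h(y,\varepsilon)=0$ with $h(y,0)\not\equiv0$. Where $h(y,0)\ne0$, every branch has a unique convergent expansion $\sum f_{\alpha,l}(y)\varepsilon^\alpha\log^l\varepsilon$, and the hypothesis forces $f_0=f_{-\nu,0}$. A path in $\{h(y,0)\neq0\}$ lifts to a path with small constant $\varepsilon$. Extracting the coefficient $f_{-\nu,0}$ commutes with continuation along it. So $V(f_0)$ is a subquotient of $V(f)$ for the subgroup of lifted loops.
\end{proof}

\begin{lemma}\label{lem:nilsson}
The function $F$ is of Nilsson class.
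\end{lemma}

\begin{proof}
Put $\lambda_i=\lambda_1s_i^2$ and integrate over $\lambda_1$. With $w=(q,\diag(H'AH))$,
\[
F=c\int_{O(m)}\int_{1=s_1>\dots>s_p>0}\varDelta(s^2)\prod_is_i^{n-p}\Bigl(\sum_iw_is_i^2\Bigr)^{-np/2}ds\,[dH].
\]
This is a period of a regular form on the smooth variety $y^2\sum w_is_i^2=1$, relative to the normal crossing divisor given by the faces of the simplex. The claim follows from the regularity of the Gauss--Manin connection \cite[II.7]{Del70}.
\end{proof}

\section{Ordered Contour Integrals}\label{sec:contour}

Let $\mathcal C$ consist of the two rays from $1$ at angles $\pm5\pi/8$, oriented upward. For one-forms $\eta_1,\dots,\eta_s$, let
\[
\varPsi(\eta_1,\dots,\eta_s)=\int_{z_1\prec\dots\prec z_s}\det\bigl(\eta_i(z_j)\bigr),
\]
where the points are ordered along $\mathcal C$. By de Bruijn's formula \cite{dB}, this is the Pfaffian of the matrix $(\varPsi(\eta_i,\eta_j))$, bordered by the vector $(\varPsi(\eta_i))$ when $s$ is odd.

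\subsection{Two inversion formulas}

Put $\chi(z)=\prod_{i=1}^m(z+a_i)$ and $N=n-k$, and let $\mathbb G(m,r)$ be the set of orthogonal projections of rank $r$ on $\mathbb R^m$. Formulas of the following kind appear in \cite{Mo,Ona,WKG}. We include a proof that needs no parity assumption.

\begin{lemma}\label{lem:contour}
Let $a_i>0$, $x>0$, $1\le r<m$ and $\theta=\chi^{-1/2}e^{xz}dz$. Put $\tilde\theta=z^{-(N+1)/2}\theta$. Then
\begin{align}
x^{r(m-r-1)/2}\int_{\mathbb G(m,r)}e^{-x\tr AP}[dP]&=c\,\varPsi(\theta,z\theta,\dots,z^{r-1}\theta),\label{eq:grass}\\
E(x):=\int_{0<Y<xI_m}|Y|^v\etr(-AY)\,dY&=c\,\varPsi(\tilde\theta,z\tilde\theta,\dots,z^{N-1}\tilde\theta).\label{eq:E}
\end{align}
\end{lemma}

\begin{proof}
Let $\pi_s$ be the image of the measure $\etr(-X'AX)\,dX$ on $\mathbb R^{m\times s}$ under $X\mapsto X'X$. Its Laplace transform at a symmetric matrix $Z$ is $c\prod_i|Z+a_iI|^{-1/2}$. By polar decomposition, $\pi_r$ has a density that is continuous at $xI$, where it is proportional to the left side of \eqref{eq:grass}.

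The Laplace transform of $T\mapsto\pi_N\{T_0:T_0<T\}$ has the extra factor $c|Z|^{-(N+1)/2}$. This function is continuous at $xI$ with value $cE(x)$. Indeed, $X'X<xI$ if and only if $XX'<xI$, and $Y=XX'$ carries $dX$ to $c|Y|^vdY$.

In both cases, invert the transform on $\Re Z=I$ with the summability factor $\etr\{\delta(Z-I)^2\}$, which is valid at points of continuity as $\delta\downarrow0$. At $T=xI$ the integrand is orthogonally invariant. It therefore reduces to an integral over the ordered eigenvalues of $Z$ against the Vandermonde determinant. The Gaussian factor allows us to bend the line $\Re z=1$ to $\mathcal C$, where dominated convergence removes it.
\end{proof}

\subsection{A hyperelliptic system}

Let $R(z)=\prod_{i=1}^M(z-\zeta_i)$ and $\vartheta=R^{-1/2}e^{xz}dz$. Let $K$ contain the parameters $\zeta_i$, and put $\mathcal R=K[x,x^{-1}]$. The module
\[
\mathcal H=\mathcal R[z]\vartheta\big/d\bigl(\mathcal R[z]R^{1/2}e^{xz}\bigr)
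\]
is free of rank $M$, because
\begin{equation}\label{eq:exact}
d(z^jR^{1/2}e^{xz})=\bigl(jz^{j-1}R+\tfrac12z^jR'+xz^jR\bigr)\vartheta .
\end{equation}
In the basis $e_i=R\vartheta/(z-\zeta_i)$, differentiation modulo exact forms gives
\begin{equation}\label{eq:conn}
x\partial_xe_i=x\zeta_ie_i-\frac12\sum_le_l,\quad
\partial_{\zeta_j}e_i=-\frac{e_i-e_j}{2(\zeta_i-\zeta_j)}\ (j\ne i),\quad
\sum_j\partial_{\zeta_j}e_i=xe_i.
\end{equation}
For fixed $x\in\mathbb C$, let $\mathcal H_x$ be the system in $\zeta$ given by the last two equations.

\begin{lemma}\label{lem:small}
For every $x$, we have $\mu(\mathcal H_x)\le\max\{1,2\lfloor (M-1)/2\rfloor\}$.
\end{lemma}

\begin{proof}
The traces of the monodromy are independent of $x\ne0$ by integrability, and they are continuous at $x=0$. So the composition factors of the monodromy do not depend on $x$. At $x=0$, the element $\sum e_i=2\,dR^{1/2}$ is horizontal. The quotient by it is $H^1$ of the affine curve $y^2=R(z)$. This contains $H^1$ of the complete curve, of rank $2\lfloor(M-1)/2\rfloor$, with corank at most one.
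\end{proof}

\section{Laplace Transforms of Wronskians}\label{sec:mono}

Let $1\le s<M$, and let $\zeta_1>\dots>\zeta_M$ be real. Assume that the sums $\zeta_I=\sum_{i\in I}\zeta_i$ over subsets of size $s$ are distinct. Let $u_i^\pm(x)$ be the integral of $\vartheta$ along a ray from $\zeta_i$ into the upper or lower half-plane on which $e^{xz}$ decays. In each half-plane we use the branch of $R^{-1/2}$ that is positive for $z>\zeta_1$. This defines $u_i^\pm$ for $0\le\pm\arg x\le\pi$.

Let $W_I^+$ be the Wronskian of $((-1)^{i-1}u_i^+)_{i\in I}$, and let $W_I^-$ be the Wronskian of $(u_i^-)_{i\in I}$. For $\kappa\in\frac12\mathbb Z$ with $\kappa>s$, and for large $\sigma$, put
\[
\varphi_I^\pm(\sigma)=\int_0^\infty x^{\kappa-1}e^{-\sigma x}W_I^\pm(x)\,dx .
\]
The proof below uses the classical relation between Stokes matrices and the monodromy of Laplace transforms \cite{BJL}, and a density argument of the type in \cite[4.4]{Del80}. Exterior powers of Stokes matrices also arise in the quantum cohomology of Grassmannians \cite{GGI}.

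\begin{lemma}\label{lem:mono}
The functions $\varphi_I^+$ are linearly independent, and their span $V$ is stable under continuation in $\sigma$ around the points $\zeta_I$. There is a stable subspace $V_1$, contained in every nonzero stable subspace, such that the action on $V/V_1$ is trivial. Its dimension is
\begin{equation}\label{eq:dim}
\begin{array}{c|cc}
&\kappa\in\mathbb Z&\kappa\notin\mathbb Z\\ \hline
M\text{ odd}&\binom{M-1}{s-1}&\binom{M-1}{s}\\[3pt]
M\text{ even}&\binom{M-2}{s-1}&\binom{M}{s}
\end{array}
\end{equation}
The Zariski closure of the monodromy on $V_1$ has identity component $Sp(V_1)$ if the lower index in \eqref{eq:dim} is odd, and $SO(V_1)$ if it is even.
\end{lemma}

\begin{proof}
\emph{Convergence.} The difference $u_{i+1}^\pm-u_i^\pm$ is an integral over $[\zeta_{i+1},\zeta_i]$, so it is entire in $x$. Hence $W_I^\pm=O(|x|^{-s})$ at zero. At infinity, $W_I^\pm\sim cx^{-s/2}e^{x\zeta_I}$, which gives linear independence. Rotating the ray of integration through $0\le\pm\arg x\le\pi$ shows that $\varphi_I^+$ is holomorphic off the upward vertical ray from $\zeta_I$, and $\varphi_I^-$ is holomorphic off the downward one.

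\emph{Connection formulas.} Comparing the two branches on the real axis gives
\[
u_{i+1}^--u_i^-=(-1)^i(u_{i+1}^+-u_i^+),
\]
together with $u_1^-=u_1^+$ for $x<0$ and $u_M^-=(-1)^Mu_M^+$ for $x>0$. Let $L$ be the $M\times M$ matrix with $1$ on the diagonal, $2$ below it and $0$ above it. Put $y_i=(-1)^{i-1}u_i^+$. Summation gives $u^-=Ly$ for $x<0$ and $u^-=-L'y$ for $x>0$. With $\mathsf L=\wedge^sL$, it follows that
\begin{equation}\label{eq:leftright}
\varphi_I^-=(-1)^s(\mathsf L'\varphi^+)_I\quad(\Re\sigma>\zeta_I),\qquad
\varphi_I^-=(-1)^{2\kappa}(\mathsf L\varphi^+)_I\quad(\Re\sigma<\zeta_I).
\end{equation}
The factor $(-1)^{2\kappa}$ is the ratio of the values of $x^\kappa$ at $\arg x=\mp\pi$. The identities hold first for large $|\Re\sigma|$. They extend to the stated half-planes because, by triangularity, the first involves only sets $J$ with $\zeta_J\le\zeta_I$, and the second only sets with $\zeta_J\ge\zeta_I$.

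Take a base point in the lower half-plane. Let $T_I$ be continuation along the loop that crosses the real axis just to the right of $\zeta_I$ and returns just to its left. It fixes $\varphi_J^+$ for $J\ne I$, and it carries the first expression in \eqref{eq:leftright} to the second. Hence
\[
(T_I-1)\varphi_I^+=\delta_I:=\sum_JC_{IJ}\varphi_J^+,\qquad C=\omega\mathsf L-\mathsf L',\qquad\omega=(-1)^{s+2\kappa}.
\]
Let $V_1$ be the span of the $\delta_I$. The action on $V/V_1$ is trivial.

\emph{Dimension.} Let $\mathbf 1=(1,\dots,1)'$ and $\mathbf e=(1,-1,1,\dots)'$. Since $L+L'=2\mathbf 1\mathbf 1'$ and $L\mathbf e=\mathbf 1$, we have $B:=-L^{-1}L'=I-2\mathbf e\mathbf 1'$. This is a reflection for odd $M$ and a transvection for even $M$. Now
\[
\dim V_1=\operatorname{rank}C=\operatorname{rank}\bigl((-1)^{2\kappa}-\wedge^sB\bigr).
\]
For a reflection, $\wedge^sB$ is diagonalizable, and its eigenvalues $-1$ and $1$ have multiplicities $\binom{M-1}{s-1}$ and $\binom{M-1}{s}$. For a transvection, $\wedge^sB-1$ is nilpotent of rank $\binom{M-2}{s-1}$. This proves \eqref{eq:dim}. The lower index there is odd exactly when $\omega=1$.

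\emph{The group.} As $C'=-\omega C$, the rule $\langle\delta_J,\delta_I\rangle=C_{JI}$ defines a nondegenerate form on $V_1$. It is alternating for $\omega=1$ and symmetric for $\omega=-1$. We have $T_Iy=y+\langle y,\delta_I\rangle\delta_I$ on $V_1$ and $C_{II}=\omega-1$, so $T_I$ preserves the form.

Call $I$ and $J$ adjacent if one arises from the other by replacing some $i$ by $i+1$. The corresponding minors of $L$ are $2$ and $0$, so $C_{IJ}=\pm2$. The adjacency graph is connected. Applying the operators $T_I-1$ shows that a nonzero stable subspace of $V$ contains one $\delta_I$, and therefore all of them.

Identify $\mathfrak{sp}(V_1)$ with $\operatorname{Sym}^2V_1$ and $\mathfrak{so}(V_1)$ with $\wedge^2V_1$, and write $\delta_I\delta_J$ for the product in either case. Let $\mathfrak g$ be the Lie algebra of the Zariski closure. If $\omega=1$, then $\log T_I$ gives $\delta_I^2\in\mathfrak g$, and conjugating by $T_J$ gives $\delta_I\delta_J\in\mathfrak g$ for adjacent $I,J$. If $\omega=-1$ and $I,J$ are adjacent, then $C_{II}=C_{IJ}=C_{JJ}=-2$. Direct multiplication shows that $T_IT_J$ is the exponential of the nilpotent map $y\mapsto\langle y,\delta_I\rangle\delta_J-\langle y,\delta_J\rangle\delta_I$. Again $\delta_I\delta_J\in\mathfrak g$.

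Finally, suppose that $\delta_I\delta_J\in\mathfrak g$ and that $J_1$ is adjacent to $J$. Conjugation by $T_{J_1}$ gives
\[
(\delta_I+C_{IJ_1}\delta_{J_1})(\delta_J\pm2\delta_{J_1})\in\mathfrak g,
\]
so $\delta_I\delta_{J_1}\in\mathfrak g$. By connectedness, $\mathfrak g$ contains all the products.
\end{proof}

\section{The Order of the Joint Density}\label{sec:main}

Call $j\in\{0,\dots,2g\}$ \emph{admissible} subject to two restrictions. If $n-p$ and $m$ are both odd, then $j$ must be odd. If they are both even and $k=1$, then $j$ must be even. Put $d_j=\binom{2g}j$, except that $d_2=4$ when $g=2$. A space $V_1$ whose entry in \eqref{eq:dim} is $\binom{2g}{j}$ has $\mu(V_1)=d_j$, and \eqref{eq:D} says that
\[
D=\max\bigl(\{1\}\cup\{d_j:j\text{ admissible}\}\bigr).
\]

Collecting the last $m$ eigenvalues and $H$ into a matrix $Y$ gives
\begin{equation}\label{eq:block}
\begin{aligned}
F=c\int_{\lambda_1>\dots>\lambda_k>0}&\varDelta(\lambda_1,\dots,\lambda_k)\prod_{i=1}^k\lambda_i^ve^{-q_i\lambda_i}\\
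&\times\int_{0<Y<\lambda_kI}|Y|^v\prod_{i=1}^k|\lambda_iI-Y|\etr(-AY)\,dY\,d\lambda .
\end{aligned}
\end{equation}
An orthogonally invariant polynomial in $Y$ can be inserted in the inner integral by an invariant differential operator in $A$. The radial part of such an operator has coefficients rational in $a$. In particular,
\begin{equation}\label{eq:raise}
F_{k,m,v+1}=\mathscr D F_{k,m,v}
\end{equation}
for a differential operator $\mathscr D$ over $K=\mathbb C(q,a)$. For $k\ge2$, rescaling $\lambda_1$ by $q_1$ and using monotone convergence gives
\begin{equation}\label{eq:drop}
\lim_{q_1\downarrow0}q_1^{v+p}F_{k,m,v}(q,a)=\varGamma(v+p)F_{k-1,m,v}(q_2,\dots,q_k,a).
\end{equation}

\subsection{The lower bound}

Write $\lambda_i=t_i+\dots+t_p$, $h(t)=\varDelta(\lambda)\prod\lambda_i^v$ and $Q_j=w_1+\dots+w_j$. Then
\begin{equation}\label{eq:spacing}
\varPhi(w)=\frac1{Q_1\cdots Q_p}\int_{(0,\infty)^p}h\Bigl(\frac{s_1}{Q_1},\dots,\frac{s_p}{Q_p}\Bigr)e^{-\sum s_j}ds .
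\end{equation}
This formula continues $\varPhi$ analytically to the region $0\le\arg Q_j<\pi$. We let a single $Q_l$ tend to zero.

\begin{lemma}\label{lem:degen}
Let $v\ge0$, $1\le r<m$ and $\nu=(k+r)(v+m-r)+1$. Put $q_i=-r/k+\varepsilon\sigma_i$ and $a_i=1+\varepsilon b_i$, where $\Im\sigma_i>0$ and $b_i>0$. With $\sigma=\sum\sigma_i$ and $B=\diag(b_i)$,
\[
\lim_{\varepsilon\downarrow0}\varepsilon^\nu F(q,a)=cf_0,\qquad f_0=\int_{\mathbb G(m,r)}(\sigma+\tr BP)^{-\nu}[dP].
\]
For generic $b$, the function $f_0$ is a nonzero element of the space $V$ of Lemma~\ref{lem:mono} with $M=m$, $s=r$, roots $-b_i$, and $\kappa=\nu-r(m-r-1)/2$.
\end{lemma}

\begin{proof}
Put $l=k+r$, and let $P$ project on the first $r$ columns of $H$ in \eqref{eq:F}. All $Q_j$ lie in the upper half-plane, and $Q_l=\varepsilon(\sigma+\tr BP)$. The $Q_j$ with $j<l$ tend to negative constants, and those with $j>l$ tend to positive constants. These constants do not depend on $H$, $\sigma_i$ or $b$. The leading term of $h$ in $t_l$ is
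\[
t_l^{\nu-1}\varDelta(\lambda_1,\dots,\lambda_l)\varDelta(\lambda_{l+1},\dots,\lambda_p)\prod_{i>l}\lambda_i^v .
\]
The first Vandermonde factor involves only $t_1,\dots,t_{l-1}$, so it has constant sign in the limit. The factors after it are positive in the limit. Since $v\ge0$, the function $\varepsilon^{\nu-1}h(s_1/Q_1,\dots,s_p/Q_p)$ is bounded by a polynomial in the $s_j$, uniformly in $H$ and small $\varepsilon$. Dominated convergence gives the limit, with $c\ne0$.

We have $\kappa>r$, and \eqref{eq:grass} gives
\[
f_0=c\int_0^\infty x^{\kappa-1}e^{-\sigma x}\varPsi(\vartheta,z\vartheta,\dots,z^{r-1}\vartheta)\,dx
\]
for $\sigma>0$, where $f_0$ is positive. Deform $\mathcal C$ into successive loops around parallel rays from the roots into the upper left quadrant. Exchanging the two sides of one loop reverses both the orientation and the sign of $R^{1/2}$. It thus preserves each $z^i\vartheta$ as a measure and reverses the order of points. So pairs of points on the same loop contribute zero to $\varPsi(z^i\vartheta,z^j\vartheta)$. Pairs on different loops contribute $2\times2$ determinants of ray integrals. By de Bruijn's formula, $\varPsi(\vartheta,\dots,z^{r-1}\vartheta)$ is a constant linear combination of the $W_I^+$.
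\end{proof}

\begin{lemma}\label{lem:lower}
We have $\mu(F)\ge D$.
\end{lemma}

\begin{proof}
By \eqref{eq:raise} we may assume that $v\ge0$. By \eqref{eq:drop} and Lemma~\ref{lem:limit}, we may replace $k$ by any $k_0\in\{1,\dots,k\}$, keeping $m$ and $v$. The branches of $f_0$ in $\sigma$ span a space containing $V_1$, by Lemmas~\ref{lem:mono} and~\ref{lem:degen}. Lemma~\ref{lem:limit} then gives $\mu(F)\ge\mu(V_1)$, where
\begin{equation}\label{eq:parity}
2\kappa\equiv(k_0+r)(n-p-1)+rm\pmod2 .
\end{equation}
For admissible $j$ with $0<j<2g$, make the following choices.
\[
\begin{array}{cc|cc|c}
n-p&m&r&k_0&\dim V_1\\ \hline
\text{odd}&\text{even}&j+1&k&\binom{m-2}j\\[2pt]
\text{odd}&\text{odd}&j&k&\binom{m-1}j\\[2pt]
\text{even}&\text{odd}&j&1&\binom{m-1}j\\[2pt]
\text{even}&\text{even}&j&1\ (j\text{ even}),\ 2\ (j\text{ odd})&\binom mj
\end{array}
\]
The last column follows from \eqref{eq:dim} and \eqref{eq:parity}. In each row its upper index is $2g$, so $\mu(F)\ge d_j$.
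\end{proof}

\subsection{The nuisance block}

For the upper bound we decompose the integrand of \eqref{eq:block} as a function of $x=\lambda_k$. All modules below carry the derivations in $x$, $q$ and $a$. The letter $\gamma$ denotes a nonzero function of $(q,a)$ with $\gamma^2\in K$. We say that a module is \emph{built from} a list of modules if it has a finite filtration whose successive quotients are quotients of members of the list.

Take $R=\chi$ if $N$ is odd, and $R=z\chi$ if $N$ is even. Since $N=n-p+m$, its degree is
\begin{equation}\label{eq:M}
M=2g+2\ \text{ if $n-p$ is odd},\qquad M=2g+1\ \text{ if $n-p$ is even}.
\end{equation}
All forms in \eqref{eq:E} lie in $\varOmega=\mathcal R[z,z^{-1}]\vartheta$. For $s\equiv N\pmod2$, let $\mathcal E_s$ be the $\mathcal R$-span of the functions $\varPsi(\eta_1,\dots,\eta_t)$ with $\eta_i\in\varOmega$, $t\le s$ and $t\equiv s\pmod2$. Thus $E\in\mathcal E_N$.

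\begin{lemma}\label{lem:nuisance}
The space $\mathcal E_N$ is closed under differentiation. It is built from modules $\gamma\wedge^s\mathcal H$, and only even $s$ occur if $N$ is even. Its elements grow subexponentially as $x\to\infty$. At zero they are Laurent series in $x^{1/2}$ with coefficients in $K$.
\end{lemma}

\begin{proof}
Let $\xi_j$ be a polynomial with $\xi_j(\zeta_i)=\delta_{ij}$, and let $\mathscr L_j$ be the Lie derivative along $\xi_j\partial_z$. The operator $\partial_{\zeta_j}+\mathscr L_j$ preserves $\varOmega$, because the poles at the roots cancel. By Stokes' theorem, $\sum_i\varPsi(\dots,\mathscr L_j\eta_i,\dots)=0$, since the determinant vanishes where two points meet. So $\partial_{\zeta_j}$ acts on $\varPsi$ through $\partial_{\zeta_j}+\mathscr L_j$, and $\mathcal E_s$ is closed under differentiation.

If $\phi\in\mathcal R[z,z^{-1}]R^{1/2}e^{xz}$ and $\eta\in\varOmega$, then $\varPsi(d\phi)=0$ and $\varPsi(d\phi,\eta)=2\int_{\mathcal C}\phi\eta$. The last integrand is a Laurent polynomial times $e^{2xz}dz$. Its integral is a residue at zero and lies in $\mathcal R$. Expanding the Pfaffian gives $\varPsi(d\phi,\eta_2,\dots,\eta_s)\in\mathcal E_{s-2}$. Hence $\mathcal E_s/\mathcal E_{s-2}$ is a quotient of $\wedge^s\widetilde{\mathcal H}$, where $\widetilde{\mathcal H}$ is $\varOmega$ modulo these exact forms.

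If $N$ is even, then $R(0)=0$, and \eqref{eq:exact} removes all negative powers of $z$. So $\widetilde{\mathcal H}=\mathcal H$. If $N$ is odd, only $z^{-1}$ remains, and the residue at zero identifies $\widetilde{\mathcal H}/\mathcal H$ with $R(0)^{-1/2}\mathcal R$. Then $\wedge^s\widetilde{\mathcal H}$ is built from $\wedge^s\mathcal H$ and $R(0)^{-1/2}\wedge^{s-1}\mathcal H$.

For the growth, move the vertex of $\mathcal C$ close to zero. For the expansion, replace $z$ by $z/x$ and expand $\prod(z-x\zeta_i)^{-1/2}$ in $x$.
\end{proof}

In particular, $E$ itself has order at most $m+1$. The exponential growth of the order comes from the final integration over $x$.

\subsection{The leading block}

For an interval $B\subset\{1,\dots,k\}$, put $q_B=\sum_{i\in B}q_i$ and $\psi_B(\lambda)=\lambda^{|B|v}e^{-q_B\lambda}$. Split $\{1,\dots,k\}$ into consecutive intervals $B_1,\dots,B_d$, and for a polynomial $u$ define
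\[
J_u(x)=\int_{\lambda_1>\dots>\lambda_d=x}u(\lambda)\prod_{i=1}^d\psi_{B_i}(\lambda_i)\,d\lambda_1\cdots d\lambda_{d-1}.
\]
Let $\mathcal J_d$ be the $\mathcal R$-span of these functions over splittings into at most $d$ intervals. They decay exponentially at infinity. By induction on $d$, at zero they are polynomials in $\log x$ whose coefficients are Laurent series in $x^{1/2}$. Let $\mathcal T_d$ be the $K$-span of all coefficients of these expansions.

\begin{lemma}\label{lem:leading}
The module $\mathcal J_k$ is built from modules $\gamma x^{|B|v}e^{-q_Bx}\mathcal R$, where $B$ is an interval containing $k$. Each element of $\mathcal T_k$ generates a finite-dimensional differential module with composition factors of the form $\gamma K$.
\end{lemma}

\begin{proof}
Integration by parts in $\lambda_i$, $i<d$, gives boundary terms in which two intervals merge. Hence, modulo $\mathcal J_{d-1}$, the power $\lambda_i^e$ may be replaced by $(|B_i|v+1)_e\,q_{B_i}^{-e}$. So each splitting contributes the single generator $J_1$. Modulo $\mathcal J_{d-1}$, it satisfies the same first-order equations as
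\[
\gamma\,x^{|B_d|v}e^{-q_{B_d}x},\qquad\gamma=\prod_{i<d}q_{B_i}^{-|B_i|v-1}.
\]
This proves the first claim. It also shows that each coefficient of $e^{q_{B_d}x}J_1$ satisfies the equations of $\gamma$ modulo $\mathcal T_{d-1}$. These coefficients span $\mathcal T_d$ modulo $\mathcal T_{d-1}$, so the second claim follows by induction.
\end{proof}

\subsection{The final integral}

\begin{lemma}\label{lem:upper}
We have $\mu(F)\le\max(D,2g)$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the span of products of elements of $\mathcal J_k$ and $\mathcal E_N$. By Lemmas~\ref{lem:nuisance} and~\ref{lem:leading}, it is built from modules
\[
\mathcal B=\gamma\,x^{\kappa}e^{-\sigma x}\wedge^s\mathcal H,\qquad\kappa=|B|v,\quad\sigma=q_B .
\]
For $y\in\mathcal N$, let $\mathcal I(y)$ be the constant term in the expansion of $\int_\delta^\infty y\,dx/x$ as $\delta\downarrow0$. This map is $K$-linear, commutes with the derivations in $(q,a)$, and sends $x\partial_x\mathcal N$ into $\mathcal T_k$. By \eqref{eq:block}, $F\in\mathcal I(\mathcal N)$. Taking the cokernel of $x\partial_x$ is right exact. So every composition factor of the module generated by $F$ either has rank one or occurs in some $\mathcal B/x\partial_x\mathcal B$. The factor $\gamma$ does not affect $\mu$, and we omit it.

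For $l\in\mathbb Z$, let $\mathcal B_l$ be the $K[x]$-span of the elements $x^{\kappa+l}e^{-\sigma x}e_{i_1}\wedge\dots\wedge e_{i_s}$. By \eqref{eq:conn}, it is stable under $x\partial_x$ and the derivations in $(q,a)$. These spaces exhaust $\mathcal B$, and $\mathcal B_l/\mathcal B_{l+1}\cong\wedge^s\mathcal H_0$. By Lemma~\ref{lem:small} and \eqref{eq:M}, this quotient has $\mu\le\max(1,2g)$. It remains to bound $\mu$ for $\mathcal O=\mathcal B_l/x\partial_x\mathcal B_l$ with one large $l$.

The part of $x\partial_x$ that raises the power of $x$ is diagonal, with nonzero entries $\zeta_I-\sigma$. Hence $\dim_K\mathcal O\le\binom Ms$, and we may assume that $0<s<M$. For each $I$, take the determinant of integrals along the rays from $\zeta_i$, $i\in I$, and then integrate against $dx/x$. For large $l$ this defines a solution of $\mathcal O$. Its value on $x^{\kappa+l}e^{-\sigma x}\vartheta\wedge z\vartheta\wedge\dots\wedge z^{s-1}\vartheta$ is $\pm\varphi_I^+$, with exponent $\kappa+l$. These values are independent. So the solution space of $\mathcal O$ is the space $V$ of Lemma~\ref{lem:mono}, now with the roots varying as well.

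Its monodromy group is generated by the normal subgroup of loops in $\sigma$ and by loops of the roots during which $\sigma$ stays large and positive. In particular, $V_1$ is stable. Loops of the second kind act through $\wedge^s$ of the monodromy of $\mathcal H_x$, so $\mu(V/V_1)\le\max(1,2g)$. On $V_1$ the whole group normalizes $Sp(V_1)$ or $SO(V_1)$, so it preserves the form up to scalars. Thus $\mu(V_1)$ is the value given by the loops in $\sigma$.

If $n-p$ is odd, then $M=2g+2$ and $\kappa\in\mathbb Z$, so \eqref{eq:dim} gives $\binom{2g}{s-1}$. If $m$ is also odd, then $N$ and $s$ are even. If $n-p$ is even, then $M=2g+1$, so \eqref{eq:dim} gives $\binom{2g}{s-1}$ or $\binom{2g}s$. If moreover $m$ is even and $k=1$, then $s$ is even and $\kappa=v\notin\mathbb Z$, so the second value applies. In every case the lower index is admissible, and $\mu(V_1)\le D$.
\end{proof}

\begin{theorem}[Exact order of the joint density]\label{thm:main}
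For all integers $1\le k<p\le n$, we have $\ord F=D$, where $D$ is given by \eqref{eq:D}.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:galois} and~\ref{lem:nilsson}, $\ord F=\mu(F)$. Unless $(p,k)=(3,1)$, we have $2g\le D$, and Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the result. For $(p,k)=(3,1)$, the direct computation in Lemma~\ref{lem:31} below shows that $F$ is algebraic.
\end{proof}

\begin{corollary}
For each fixed frame, the density has order $D$ as a function of $\varSigma$. For each fixed $\varSigma$ with distinct eigenvalues, it has order $D$ as a function of the frame, in algebraic local coordinates.
\end{corollary}

\begin{proof}
In the first case the change of variables to $(q,a)$ is dominant. In the second, by the converse of Cauchy's interlacing theorem, the compressions of $\varSigma^{-1}$ to $(h_1,\dots,h_i)^\perp$, $1\le i\le k$, can have any strictly interlacing spectra. The $q_i$ are the successive differences of their traces. Hence $(q,a)$ fills an open subset of the hyperplane $\sum q_i+\sum a_i=\tr\varSigma^{-1}$. Since $F$ is homogeneous, restriction to this hyperplane preserves $\mu$. Lemma~\ref{lem:galois} applies in both cases.
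\end{proof}

\section{Explicit Evaluation for $p-k\le2$}\label{sec:explicit}

\subsection{Algebraic formulas}

Let $n-p$ be odd. Then $h(t)=\sum_eh_et^e$ is a polynomial, and \eqref{eq:spacing} becomes the rational function $\varPhi=\sum_eh_e\prod_je_j!\,Q_j^{-e_j-1}$. This equals $F$ when $m=1$. When $m=2$, only $Q_{p-1}$ depends on $H$. Laplace's integral for the Legendre polynomial $\mathsf P_l$ gives
\[
\mathsf M_l(\alpha,\beta):=\frac1\pi\int_0^\pi\frac{d\phi}{(\alpha\cos^2\phi+\beta\sin^2\phi)^{l+1}}
=(\alpha\beta)^{-(l+1)/2}\,\mathsf P_l\Bigl(\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}\Bigr).
\]
We obtain the finite sum
\begin{equation}\label{eq:legendre}
F=\sum_eh_e\,e_{p-1}!\,\mathsf M_{e_{p-1}}(Q_k+a_1,Q_k+a_2)\prod_{j\ne p-1}\frac{e_j!}{Q_j^{e_j+1}} .
\end{equation}

Now let $n-p$ be even. Let $\varTheta_p(w)$ be the solid angle of the cone $y_1/\sqrt{w_1}>\dots>y_p/\sqrt{w_p}>0$. The substitution $w_i\lambda_i=y_i^2$ gives
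\begin{equation}\label{eq:angle}
\varPhi=c\,\varDelta(-\partial_w)\prod_i(-\partial_{w_i})^{v+1/2}\,\frac{\varTheta_p(w)}{\sqrt{w_1\cdots w_p}} .
\end{equation}
After expansion by Leibniz's rule, the coefficient of the undifferentiated $\varTheta_p$ is $c\,\varDelta(1/w)\prod w_i^{-v-1}$, which is not zero. The dihedral angles of the cone are right angles, except for $\alpha_1,\dots,\alpha_{p-1}$, where
\begin{equation}\label{eq:dihedral}
\tan^2\alpha_i=\frac{w_{i+1}(w_i+w_{i+1}+w_{i+2})}{w_iw_{i+2}}\quad(i\le p-2),\qquad\tan^2\alpha_{p-1}=\frac{w_p}{w_{p-1}} .
\end{equation}
Each $d\alpha_i$ is $\tan\alpha_i$ times a rational form. Also $\varTheta_2=\alpha_1$ and $\varTheta_3=\alpha_1+\alpha_2-\pi/2$.

\begin{lemma}\label{lem:31}
If $(p,k)=(3,1)$, then $F$ is algebraic for every integer $n\ge3$.
\end{lemma}

\begin{proof}
By \eqref{eq:legendre} and \eqref{eq:raise}, it suffices to treat $n=3$. Put $\tau=a_1+a_2$, $\delta=a_1a_2$, $w=(q,z,\tau-z)$ and $y=z(\tau-z)$. Averaging over $O(2)$ is integration against $dz/(\pi\sqrt{y-\delta})$ between $a_1$ and $a_2$. By residues, it sends rational functions of $z$ without poles on this interval to algebraic functions.

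By \eqref{eq:dihedral}, the terms of \eqref{eq:angle} in which $\varTheta_3$ is differentiated are rational in $z$, with coefficients algebraic in $q$ and $\tau$. The remaining term contributes an algebraic multiple of
\[
\int\varTheta_3\,(y-q\tau+q^2)\,y^{-5/2}(y-\delta)^{-1/2}\,dy=\int\varTheta_3\,d\varPi(u),\qquad u=\sqrt{1-\delta/y},
\]
where $\varPi$ is an odd polynomial of degree at most three. Here we used $du=\frac\delta2y^{-3/2}(y-\delta)^{-1/2}dy$ and $1/y=(1-u^2)/\delta$. Since $u=0$ at both endpoints, the integral equals $-\int\varPi(u)\,d\varTheta_3$. Up to factors rational in $z$, we have $\varPi(u)=\sqrt{(y-\delta)/y}$ and $d\varTheta_3=dz/\sqrt y$. So this is again the average of a rational function.
\end{proof}

\subsection{The classification}

\begin{theorem}[Closed forms]\label{thm:class}
Let $1\le k<p\le n$ be integers.
\begin{enumerate}
\item[(i)] $F$ is algebraic if and only if $(p,k)=(3,1)$, or $n-p$ is odd and $m\le2$.
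\item[(ii)] $F$ is elementary if and only if $p\le3$, or $n-p$ is odd and $m\le2$.
\item[(iii)] $F$ is Liouvillian if and only if it is elementary or $m=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and the preceding formulas, only the case where $m=1$ and $n-p$ is even remains. Here $F=\varPhi$ is Liouvillian. By \eqref{eq:angle}, it is elementary for $p\le3$ and transcendental for $p=2$. The limit \eqref{eq:drop} preserves algebraicity, by Puiseux expansion, so $\varPhi$ is transcendental for every $p$.

Suppose that $\varPhi$ is elementary for some $p\ge4$. Let $\mathcal A$ be the ring generated by the field $\overline K$ of algebraic functions and by their logarithms. A nonzero constant combination of logarithmic differentials is never the differential of an algebraic function. So, by Ostrowski's theorem, logarithms $t_i$ with linearly independent differentials are algebraically independent over $\overline K$.

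We claim that an elementary function $y$ whose first derivatives lie in $\overline K[t]$ belongs to $\mathcal A$. By Liouville's theorem \cite{Ros}, $y=y_0+\sum c_j\log f_j$ with $y_0,f_j\in\overline K(t)$ and constants $c_j$. An irreducible polynomial in $t$, normalized to have a leading coefficient $1$, does not divide all of its first derivatives. So it can occur neither in the denominator of $y_0$ nor under a logarithm with nonzero total coefficient. This proves the claim.

The function $\varPhi$ is the coefficient of $x^v$ in one of the integrals $J_u$ with $p+1$ variables. By Lemma~\ref{lem:leading}, the $\overline K$-span of $\varPhi$ and its derivatives has a basis $y_1,y_2,\dots$ in which the first derivatives of each $y_i$ lie in the span of its predecessors. All $y_i$ are elementary, so induction gives $\varPhi\in\mathcal A$. Puiseux expansion shows that \eqref{eq:drop} preserves $\mathcal A$. We may therefore take $p=4$.

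Schl\"afli's formula \cite{Mil} states that $d\varTheta_4=\frac12\sum_{i=1}^3\ell_i\,d\alpha_i$, where $\ell_i$ is the length of the edge with dihedral angle $\alpha_i$. The $\ell_i$ and $\alpha_i$ are constant multiples of logarithms of algebraic functions. So \eqref{eq:angle} gives $\varTheta_4\in\mathcal A$. Moreover, $\tan^2\ell_3=w_2/w_1$. This function and the three in \eqref{eq:dihedral} are distinct modulo squares, so $d\alpha_1,d\alpha_2,d\alpha_3,d\ell_3$ are linearly independent.

Write $\varTheta_4\in\overline K[t]$ with independent $t_i$, where $(t_1,\dots,t_4)=(\alpha_1,\alpha_2,\alpha_3,\ell_3)$ and $\ell_1,\ell_2$ are affine in $t$ with constant coefficients. The formal derivatives $\partial/\partial t_j$ commute with $d$. Schl\"afli's formula therefore gives
\[
\frac{\partial\varTheta_4}{\partial t_j}=\frac12\sum_{i=1}^3\frac{\partial\ell_i}{\partial t_j}\,t_i+\text{constant}.
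\]
Taking $j=4$ shows that the mixed derivative in $t_3$ and $t_4$ is $\frac12$. Taking $j=3$ shows that it is $0$. This contradiction completes the proof.
\end{proof}

\section{The Pushforward Law on the Grassmannian}\label{sec:grass}

Let $\beta_1,\dots,\beta_k$ be the eigenvalues of $U'\varSigma^{-1}U$, and let $A_1=\diag(\beta_i)$. The projection on the top $k$ eigenvectors has density $c|\varSigma|^{-n/2}\overline F(\beta,a)$, where
\[
\overline F(\beta,a)=\int_{O(k)}F\bigl(\diag(H'A_1H),a\bigr)[dH].
\]
The test in \cite[Section 8]{SW} uses this density for $(p,k)=(4,2)$ and $\varSigma=\diag(\rho,\rho,1,1)$. In that model it is a function of the squared cosines $x_1,x_2$ of the principal angles between the sample and population subspaces.

\begin{theorem}[The subspace density]
Let $1\le k<p\le n$ be integers.
\begin{enumerate}
\item[(i)] If $m\ge3$, then $\ord\overline F\ge\max\{2,\binom{2g}{g-1}\}$.
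\item[(ii)] Let $(p,k)=(4,2)$. If $n$ is odd, then with $b=\beta_1+\beta_2$,
\[
\overline F=\sum_eh_e\,e_1!\,e_2!\,e_3!\,e_4!\,\frac{\mathsf M_{e_1}(\beta_1,\beta_2)\,\mathsf M_{e_3}(b+a_1,b+a_2)}{b^{e_2+1}(b+a_1+a_2)^{e_4+1}},
\]
a finite sum. If $n\ge6$ is even, then for each fixed $\rho>1$ the density in the two-level model is not a Liouvillian function of $(x_1,x_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:nilsson}, of \eqref{eq:raise} and of Lemma~\ref{lem:degen} apply to $\overline F$ with $\beta$ in place of $q$, since the extra average leaves $Q_k,\dots,Q_p$ unchanged. We may thus repeat the proof of Lemma~\ref{lem:lower} with $k_0=k$.

If $n-p$ is odd, this gives the bound $D$. If $n-p$ is even and $m$ is odd, then $2\kappa\equiv k\pmod2$, and $r=g$ or $r=g+1$ again gives $D$. If both are even, then $g\ge2$. One of $r=g$ and $r=g-1$ makes $2\kappa$ odd, and it gives the bound $d_r\ge\binom{2g}{g-1}$. This proves (i).

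For $(p,k)=(4,2)$, the first orthogonal average affects only $Q_1$ and the second only $Q_3$. This gives the formula for odd $n$, as in \eqref{eq:legendre}. In the two-level model,
\[
\beta_i=1-(1-\rho^{-1})x_i,\qquad a_i=1+\rho^{-1}-\beta_i .
\]
By homogeneity, the density has the same order as the restriction of $\overline F$ to the subspace $\beta_1+a_1=\beta_2+a_2$. This restriction is of Nilsson class, by the proof of Lemma~\ref{lem:nilsson}. For even $n\ge6$ we have $v>0$, so Lemma~\ref{lem:degen} applies with $r=1$ and $\sigma_i=t-b_i$, where $\Im t>0$. This family stays in the subspace and leaves $\sigma$ free. By \eqref{eq:parity}, $\kappa\notin\mathbb Z$. Lemma~\ref{lem:mono} with $M=2$ gives the group $Sp_2$, so the order is at least two.
\end{proof}

\end{document}
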